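# Existence Conditions for Risk-Sensitive Planning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a policy in risk-sensitive planning is the limit of its finite-horizon expected utilities, and this limit can fail to exist when rewards have both signs. Liu and Koenig gave conditions under which it exists for the stationary policies of finite Markov decision process models. We derive their existence results for stationary policies from one elementary inequality, which bounds the tail of the largest total reward ever attained by the tail of the final total reward. The proof needs no recurrent classes, convergence rates or matrix powers, and it is the same for all utility functions. We also settle their conjectures about non-stationary policies, some positively and some negatively.

## 1 Introduction

A planner can maximize expected utility over an infinite horizon only if the expected utilities are defined. The main result of Liu and Koenig [5] is that they are defined for stationary policies, under suitable conditions, for five classes of utility functions. It appears there as five theorems with a common proof scheme, which we collect as Theorem 1 below.

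In this paper, we give a short proof of all five. Along almost every trajectory, the utility of the accumulated reward converges for a simple reason. The only issue is whether limit and expectation can be exchanged, and a two-paragraph maximal inequality shows that they can. Apart from the Markov property at a first-passage time, the proof uses only Fatou's lemma and dominated convergence.

Sections 5 to 7 contain the complete proof. Section 8, which is not needed for it, treats non-stationary policies. It also shows that one further statement, [5, Theorem 17], is false in the generality claimed there.

## 2 Markov Decision Process Models, Policies and Values

A Markov decision process model (MDP) has a finite state space $S$, a finite action space $A$, transition probabilities $P(s'|s,a)$ and real rewards $r(s,a,s')$. We fix $R>0$ such that all rewards lie in $[-R,R]$.

A policy assigns a distribution over actions to every history $h_t=(s_0,a_0,\dots,s_t)$. It is stationary if this distribution depends on $s_t$ alone. We write $\Pi$ for the set of all policies and $\Pi^{\mathrm{SR}}$ for the set of stationary, possibly randomized, ones. An initial state $s$ and a policy $\pi$ determine a probability $P^{s,\pi}$ and an expectation $E^{s,\pi}$ on trajectories. We drop superscripts that are clear from the context.

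A utility function is any non-decreasing $U:\mathbb R\to\mathbb R$. It need not be continuous. We set $U(+\infty)=\sup U$ and $U(-\infty)=\inf U$. With $r_t=r(s_t,a_t,s_{t+1})$, the total reward up to time $T$ and the values are

$$w_T=\sum_{t=0}^{T-1}r_t,\qquad v^\pi_{U,T}(s)=E^{s,\pi}[U(w_T)],\qquad v^\pi_U(s)=\lim_{T\to\infty}v^\pi_{U,T}(s).$$

The value $v_U^\pi(s)$ *exists* if this limit exists in $[-\infty,+\infty]$. If it exists for all $\pi\in\Pi$, then so does the optimal value $v_U^*(s)=\sup_\pi v_U^\pi(s)$.

We define the *gain*, the *loss* and the *peak* of a trajectory by

$$G=\sum_{t\ge0}\max(r_t,0),\qquad L=\sum_{t\ge0}\max(-r_t,0),\qquad M=\sup_{T\ge0}w_T .$$

They lie in $[0,\infty]$ and satisfy

$$-L\le w_T\le M\le G\quad\text{for all }T. \tag{1}$$

If $G$ or $L$ is finite, then the final total reward $W=\lim_T w_T=G-L$ is defined, although it can be infinite.

By *mirroring* we mean negating all rewards and replacing $U(w)$ by $-U(-w)$. Mirroring exchanges $G$ and $L$ and negates every $v^\pi_{U,T}(s)$.

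## 3 Existence and Finiteness Conditions

We keep the labels of the conditions in [5]. They are phrased there through the positive and negative parts of the MDP, and monotone convergence turns them into the statements below. Each is required for all $\pi\in\Pi$ and all $s\in S$, and the alternative that holds may depend on $\pi$ and $s$.

**C5:** $E[G]<\infty$ or $E[L]<\infty$.

**C10** (for $\gamma>1$)**:** $E[\gamma^{G}]<\infty$ or $E[L]<\infty$.

**C12** (for $0<\gamma<1$)**:** $E[G]<\infty$ or $E[\gamma^{-L}]<\infty$.

**C14** (for $0<\gamma_-<1<\gamma_+$)**:** $E[\gamma_+^{G}]<\infty$ and $E[\gamma_-^{-L}]<\infty$.

**C15** (for $0<\gamma_-<1<\gamma_+$)**:** $E[\gamma_+^{G}]<\infty$ or $E[\gamma_-^{-L}]<\infty$.

**C16:** $G$ is almost surely bounded by a constant, or $L$ is.

The conditions are paired with the following classes of utility functions, where $C,D>0$ are constants. A utility function is

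- *convex exponential* if $U(w)=\gamma^w$ with $\gamma>1$;
- *concave exponential* if $U(w)=-\gamma^w$ with $0<\gamma<1$;
- *linearly bounded* if $U(w)\le Cw+D$ for $w\ge0$ and $U(w)\ge -C|w|-D$ for $w\le 0$;
- *exponentially bounded* if $U(w)\le C\gamma_+^w+D$ for $w\ge0$ and $U(w)\ge-C\gamma_-^w-D$ for $w\le0$.

The linear lower bound is printed in [5] without the absolute value. We take this to be a misprint, since no non-decreasing function satisfies that version.

## 4 Existing Results

The parts of the following theorem are Theorems 8, 9, 14, 15 and 16 of [5], in this order.

**Theorem 1 (Liu and Koenig).** *For all $\pi\in\Pi^{\mathrm{SR}}$ and all $s\in S$, the value $v_U^\pi(s)$*

**a.** *exists if $U$ is convex exponential and C10 holds,*

**b.** *exists if $U$ is concave exponential and C12 holds,*

**c.** *exists and is finite if $U$ is bounded and C5 holds,*

**d.** *exists if $U$ is linearly bounded and C5 holds, and*

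**e.** *exists and is finite if $U$ is exponentially bounded and C14 holds.*

The proof is outlined in [5], with the details deferred to Liu's thesis [4]. Our comparison is with that outline, as we have not consulted the thesis. It splits the value into three limits, according to whether and when a recurrent state is entered. Seven lemmata then classify the recurrent classes by sign, bound the absorption probabilities geometrically, evaluate the contribution after absorption, and analyze powers of exponentially weighted transition matrices. Two of the three limits are estimated separately for each class of utility functions.

We know of no later proof of Theorem 1. The closest later work that we know is by Su, Grand-Clément and Petrik [7]. They treat concave exponential utility functions with rewards of both signs, assuming that every policy reaches a sink state. Their analysis uses spectral radii and Perron vectors, and it works with a limit inferior for non-stationary policies.

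Several ideas used below are not new. Bounding by the positive and negative parts of the rewards is standard for linear utility functions [6] and is used in [5] for finiteness. Utilities of whole trajectories are studied by Kreps [2]. Stopping at a first passage to compare a maximum with a final value is the idea behind the inequalities of Lévy and Ottaviani for sums of independent variables (see [1]). Our modification is to stop a fixed distance below the target level, which avoids the shift in level that occurs in Ottaviani's inequality.

## 5 New Results: Overview

We replace the five hypotheses of Theorem 1 by one condition and its mirror image. Both concern a single policy and a single initial state.

**C19:** $L<\infty$ almost surely and $E[U(-L)]>-\infty$.

**C20:** $G<\infty$ almost surely and $E[U(G)]<+\infty$.

The first lemma gives convergence along trajectories. Its proof uses the fact that there are only finitely many different rewards.

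**Lemma 2.** *Let $\pi\in\Pi$ and $s\in S$, and assume that $\min(G,L)<\infty$ almost surely. Then $U(w_T)\to U(W)$ almost surely. If $U(G)$ and $U(-L)$ are also integrable, then $v_U^\pi(s)$ exists, is finite and equals $E[U(W)]$.*

*Proof.* Consider a trajectory with $L<\infty$; the case $G<\infty$ follows by mirroring. The non-zero rewards are bounded away from zero, so only finitely many $r_t$ are negative. Hence $w_T$ is either eventually constant or tends to $+\infty$. In both cases $U(w_T)\to U(W)$. The second claim follows from (1) by dominated convergence. ∎

The second lemma is the maximal inequality. It is the only place where stationarity is used.

**Lemma 3.** *Let $\pi\in\Pi^{\mathrm{SR}}$ and $s\in S$, and assume that $L<\infty$ almost surely. Then there exist $b,c>0$ such that*

$$P^{s}(W>x)\ \ge\ c\,P^{s}(M\ge x)\qquad\text{for all real }x\ge b .$$

*Proof.* We consider only the states that are reachable from $s$ under $\pi$. By the Markov property, $L<\infty$ almost surely from each of them. Since $S$ is finite, there is a $k$ with $P^y(L\le k)>0$ for all $y$. Call $y$ *unbounded* if $P^y(M>z)>0$ for every real $z$. Choose $b>0$ so large that $P^y(M\ge b)=0$ for all states $y$ that are not unbounded. From an unbounded state, there is a positive probability that the total reward exceeds $b+R+k$ at some time and that at most $k$ is lost afterwards. Thus there is a $c>0$ with

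$$P^y(W\ge b+R)\ge c\qquad\text{for all unbounded }y. \tag{2}$$

Now let $x\ge b$, and let $\sigma$ be the first time $t\ge 0$ with $w_t>x-b-R$. Since $w_0=0$ and no reward exceeds $R$,

$$x-b-R<w_\sigma\le x-b\qquad\text{if }\sigma<\infty. \tag{3}$$

We apply the Markov property at $\sigma$ twice. If $M\ge x$, then $\sigma<\infty$, and the upper bound in (3) gives $\sup_{t\ge\sigma}(w_t-w_\sigma)\ge b$. By the choice of $b$, the state $s_\sigma$ is then almost surely unbounded. On the other hand, if $\sigma<\infty$ and $s_\sigma$ is unbounded, then (2) and the lower bound in (3) give $W>x$ with conditional probability at least $c$. Therefore

$$P^s(W>x)\ \ge\ c\,P^s(\sigma<\infty,\ s_\sigma\text{ is unbounded})\ \ge\ c\,P^s(M\ge x).\qquad∎$$

Because the same level $x$ appears on both sides, the inequality carries over to utilities however fast $U$ grows. This yields the general existence theorem.

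**Theorem 4.** *Let $U$ be any utility function, $\pi\in\Pi^{\mathrm{SR}}$ and $s\in S$. Assume that C19 or C20 holds. Then $v_U^\pi(s)$ exists and equals $E[U(W)]$.*

*Proof.* By mirroring, we may assume C19. Then $U(-L)$ is integrable, $U(w_T)\to U(W)$ almost surely by Lemma 2, and (1) gives

$$U(-L)\le U(w_T)\le U(M).$$

If $E[U(W)]=+\infty$, the claim follows from Fatou's lemma. Otherwise $U(W)$ is integrable, and the claim follows from dominated convergence once we show that $E[U(M)]<\infty$.

Take $b$ and $c$ from Lemma 3. For every $u\ge U(b)$ we have

$$c\,P(U(M)>u)\le P(U(W)>u). \tag{4}$$

Indeed, both sides vanish if $u\ge\sup U$. Otherwise $x=\inf\{w:U(w)>u\}$ is real and at least $b$. Here $U(M)>u$ implies $M\ge x$, and $W>x$ implies $U(W)>u$, so Lemma 3 gives (4). Integrating (4) over $u\ge U(b)$ yields

$$c\,E\big[(U(M)-U(b))^+\big]\le E\big[(U(W)-U(b))^+\big]<\infty.\qquad∎$$

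A two-state example illustrates why C19 asks for $L<\infty$. With probability $1/2$, state $s^1$ returns to itself with reward $+1$. Otherwise it moves with reward $0$ to $s^2$, which loops forever with reward $-1$. Starting in $s^1$, the peak is unbounded but $W=-\infty$ almost surely, so the inequality of Lemma 3 fails. The conclusion of Theorem 4 fails as well: for $U(w)=2^w$ we have $E[U(W)]=0$, whereas $v_{U,T}(s^1)\ge 2^{-T}2^T=1$ for all $T$.

The next two sections deduce Theorem 1 by checking hypotheses.

## 6 Exponential Utility Functions

### 6.1 Convex Exponential Utility Functions

*Proof of Theorem 1a.* If $E[\gamma^G]<\infty$, then C20 holds. If $E[L]<\infty$, then C19 holds because $U$ is positive. Theorem 4 applies in both cases. ∎

### 6.2 Concave Exponential Utility Functions

*Proof of Theorem 1b.* Mirroring turns $-\gamma^w$ into $(1/\gamma)^w$, and C12 into C10 with parameter $1/\gamma$. Theorem 1a applies. ∎

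## 7 General Utility Functions

### 7.1 Bounded Functions

*Proof of Theorem 1c.* By C5, $\min(G,L)<\infty$ almost surely. Since $U(G)$ and $U(-L)$ are bounded, Lemma 2 applies. ∎

This argument is valid for all $\pi\in\Pi$, which proves the conjecture that follows [5, Theorem 14].

### 7.2 Linearly Bounded Functions

*Proof of Theorem 1d.* If $E[L]<\infty$, then $U(-L)\ge-CL-D$ gives C19. If $E[G]<\infty$, then $U(G)\le CG+D$ gives C20. Theorem 4 applies in both cases. ∎

### 7.3 Exponentially Bounded Functions

*Proof of Theorem 1e.* Since $U(-L)\ge-C\gamma_-^{-L}-D$, the condition $E[\gamma_-^{-L}]<\infty$ gives C19. Likewise, $E[\gamma_+^{G}]<\infty$ gives C20. Under C14 both hold, so Lemma 2 applies. ∎

This completes the proof of Theorem 1. The last argument is again valid for all $\pi\in\Pi$. It also shows that C15 implies C19 or C20. Theorem 4 therefore gives the following statement, which was left open in [5, Section 10.2.3].

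**Corollary 5.** *Assume that $U$ is exponentially bounded and C15 holds. Then $v_U^\pi(s)$ exists for all $\pi\in\Pi^{\mathrm{SR}}$ and all $s\in S$.*

### 7.4 Bounded Total Rewards

For every utility function, a bounded loss gives C19 and a bounded gain gives C20. Theorem 4 therefore also contains the stationary case of [5, Theorem 17].

**Corollary 6.** *Assume that C16 holds. Then $v_U^\pi(s)$ exists for all utility functions $U$, all $\pi\in\Pi^{\mathrm{SR}}$ and all $s\in S$.*

## 8 Non-Stationary Policies

Liu and Koenig conjecture that Theorems 1a to 1d and the statement of Corollary 5 hold for all policies, and they assert Corollary 6 for all policies. Section 7.1 settled the case of bounded utility functions. We now decide the remaining cases.

### 8.1 Exponential Utility Functions

The conjectures are true for exponential utility functions. The proof uses the familiar fact, in the spirit of Kuhn [3], that a mixture of policies is equivalent to a policy. Given $s$ and $\pi_1,\pi_2,\dots$, let $Q=\sum_{j\ge1}2^{-j}P^{s,\pi_j}$. Let $\bar\pi$ choose $a$ after $h_t$ with probability $Q(a_t=a\mid h_t)$, and arbitrarily if $Q(h_t)=0$. All components of $Q$ share the same transition probabilities, so induction on the length of histories gives $P^{s,\bar\pi}=Q$.

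**Theorem 7.** *Assume that $U$ is convex exponential and C10 holds, or that $U$ is concave exponential and C12 holds. Then $v_U^\pi(s)$ exists and equals $E^{s,\pi}[U(W)]$ for all $\pi\in\Pi$ and all $s\in S$. In particular, the optimal values exist.*

*Proof.* By mirroring, we may assume that $U(w)=\gamma^w$ with $\gamma>1$. Fix $s$ and $\pi$. If $E^{s,\pi}[\gamma^G]<\infty$, then Lemma 2 applies. So assume that $E^{s,\pi}[\gamma^G]=\infty$.

Let $K_y=\sup_{\pi'\in\Pi}E^{y,\pi'}[L]$. If $K_s$ were infinite, we could take $\pi_1=\pi$ and, for $j\ge2$, policies $\pi_j$ with $E^{s,\pi_j}[L]\ge2^j$. Their mixture would violate C10. Hence $K_s<\infty$, and in particular $L<\infty$ almost surely.

Suppose that a history $h$ ends in $y$ and has probability $p>0$ under $P^{s,\pi}$. Following $\pi$ and switching to an arbitrary policy when $h$ occurs shows that $pK_y\le K_s$. Thus the maximum $K$ of $K_y$ over the states reachable from $s$ under $\pi$ is finite.

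Let $L_T$ be the loss incurred from time $T$ on. The continuation of $\pi$ after $h_T$ is itself a policy, so $E[L_T\mid h_T]\le K$. Since $W\ge w_T-L_T$, Jensen's inequality gives

$$0\le\gamma^{w_T}\le\gamma^{K}\,E[\gamma^W\mid h_T]. \tag{5}$$

By Lemma 2, $\gamma^{w_T}\to\gamma^W$ almost surely. If $E[\gamma^W]=\infty$, Fatou's lemma finishes the proof. Otherwise the conditional expectations of $\gamma^W$ are uniformly integrable. By (5), so are the $\gamma^{w_T}$, and hence $E[\gamma^{w_T}]\to E[\gamma^W]$. ∎

### 8.2 Linearly Bounded Functions

One example shows that Theorem 1d, Corollary 5 and Corollary 6 do not extend to all policies. In particular, it contradicts [5, Theorem 17] as stated.

**Theorem 8.** *There are a two-state MDP that satisfies C5, C15 and C16, a utility function that is both linearly and exponentially bounded, and a policy $\pi\in\Pi$ whose value in one of the states does not exist.*

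*Proof.* In $s^1$, the action *stay* has reward $-1$ and returns to $s^1$. The action *leave* has reward $+1$ and leads to $s^2$, which is absorbing with reward $0$. Thus $G\le1$ under all policies, and C5, C15 and C16 hold.

Let $n_k=2^{k^2}$ for $k\ge0$, and define

$$U(w)=0\ \text{ for }w>-1,\qquad U(w)=-n_k\ \text{ for }-n_{k+1}<w\le-n_k .$$

This function is non-decreasing and satisfies $|U(w)|\le|w|$, so it is linearly and exponentially bounded.

In $s^1$ at time $n_k$, the policy $\pi$ stays with probability $n_k/n_{k+1}$ and leaves otherwise. At all other times it stays. Starting in $s^1$, the loss $L$ is the number of stays. It almost surely lies in $\{n_0,n_1,\dots\}$, and $P(L\ge n_k)=1/n_k$. We have

$$v^\pi_{U,T}(s^1)=U(-T)\,P(L\ge T)+E\big[U(1-L)\,\mathbf 1_{\{L<T\}}\big].$$

The second term has a finite limit, because $U(1-n_0)=0$ and $U(1-n_k)=-n_{k-1}$ for $k\ge1$, so that

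$$E\,|U(1-L)|\le\sum_{k\ge1}\frac{n_{k-1}}{n_k}=\sum_{k\ge1}2^{1-2k}<\infty .$$

The first term equals $-1$ at $T=n_k$. At $T=n_k+1$ with $k\ge1$, it equals $-n_k/n_{k+1}$, which tends to $0$. Hence $v^\pi_{U,T}(s^1)$ has no limit. ∎

The discontinuities of $U$ play no role. Only its values at integers are used, so it can be interpolated linearly. Adding $\arctan w$ then makes it strictly increasing and, by Lemma 2, changes $v^\pi_{U,T}(s^1)$ only by a convergent sequence.

## 9 Conclusions

We proved the existence theorems of Liu and Koenig for stationary policies from one maximal inequality. The proof also identifies the value as the expected utility of the final total reward, and it needs its hypothesis only for the policy and initial state in question.

Table 1 summarizes the results. A checkmark means that the values always exist, and a cross means that they need not exist. Wherever the last column has a checkmark, the optimal values exist too. We have not addressed whether they are attained or how to compute them.

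Table 1: Existence of the Values

| Utility Functions | Condition | Stationary Policies | All Policies |
|---|---|---|---|
| Convex Exponential | C10 | ✓ (Theorem 1a) | ✓ (Theorem 7) |
| Concave Exponential | C12 | ✓ (Theorem 1b) | ✓ (Theorem 7) |
| Bounded | C5 | ✓ (Theorem 1c) | ✓ (Section 7.1) |
| Linearly Bounded | C5 | ✓ (Theorem 1d) | ✗ (Theorem 8) |
| Exponentially Bounded | C14 | ✓ (Theorem 1e) | ✓ (Section 7.3) |
| Exponentially Bounded | C15 | ✓ (Corollary 5) | ✗ (Theorem 8) |
| General | C16 | ✓ (Corollary 6) | ✗ (Theorem 8) |
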